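\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{One identity for the local recovery of frequency sparse graph signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short and self-contained proof of a theorem of Emmrich, Juhnke-Kubitzke, and Kunis: a sum of $s$ Laplacian eigenfunctions, none of which vanishes at a given vertex, can be recovered from its samples within distance $2s-1$ of that vertex. A single identity for polynomial filters yields both the eigenvalues and the local components, with no matrix factorisation and no rank computation. The argument also covers multiple eigenvalues, certain eigenfunctions that do vanish at the given vertex, and sampling around several vertices.
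\end{abstract}

\section{Introduction}

The eigenfunctions of the Laplacian serve as a Fourier basis for signals on a graph, and a signal is called frequency sparse if only few of them occur in it. The classical model for recovering such a signal is Prony's method, which finds a sum of $s$ exponentials from $2s$ consecutive samples. Peter and Plonka \cite{PePl13} extended it to eigenfunctions of linear operators, see also \cite{StPl20}. On graphs, Marques et al.\ \cite{Marques16} showed that data aggregated at one vertex can identify an unknown frequency support. Emmrich, Juhnke-Kubitzke, and Kunis \cite[Thm.~3.2]{EJK} gave an explicit reconstruction from the samples within distance $2s-1$ of one vertex. Their proof has two separate halves: the eigenvalues are found by an appeal to Prony's method, and the components by Lagrange polynomials in the Laplacian.

The purpose of this note is to show that the formula behind the second half already proves the first. The usual justification of Prony's method factors a Hankel matrix into a diagonal and two Vandermonde matrices and determines their ranks \cite[Thm.~3.1]{StPl20}. A second route, by annihilating polynomials of Krylov spaces, is due to Aldroubi and Krishtal \cite{AlKr14} and to Krishtal and Pfander \cite{KrPf24}. Closest to our argument are \cite[Prop.~2.4 and Lem.~2.5]{KrPf24}, where a polynomial that isolates one eigenvalue shows this eigenvalue to be a root of the annihilator. On that route, the reduction to finitely many equations and the recovery of the coefficients are further steps. We claim neither the annihilating nor the isolating polynomial as new. The simplification is to ask that the filtered signal vanish on a ball and to keep track of the degree of the isolating polynomial, after which all of these steps follow from the one identity \eqref{eq:key}. Section~2 fixes the signal model, Section~3 contains the proof and its extensions, and Section~4 carries them over to simplicial complexes.

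\section{Preliminaries}

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $N(v,k)$ be the set of vertices at distance at most $k$ from $v$. The \emph{Laplacian} acts on signals $h\colon V\to\R$ by $(Lh)(w)=\sum_{w'\sim w}(h(w)-h(w'))$. We fix an orthonormal basis $u_1,\dots,u_n$ with $Lu_j=\lambda_ju_j$ and call a signal \emph{$s$-sparse}, $s\ge1$, if
\[
 f=\sum_{j\in S}\beta_ju_j,\qquad \beta_j\ne0,\quad |S|\le s.
\]
The graph and the bound $s$ are known, while the \emph{support} $S$ and the coefficients are not. The \emph{active eigenvalues} and the \emph{components} of $f$ are
\[
 \Lambda=\{\lambda_j:j\in S\},\qquad f_\lambda=\sum_{j\in S:\,\lambda_j=\lambda}\beta_ju_j,\quad\lambda\in\R.
\]
As in \cite{EJK}, computations are exact and may include finding the roots of one polynomial of degree at most $s$.

We use two immediate properties of a real polynomial $p$ in $L$. Since $Lf_\lambda=\lambda f_\lambda$, we have
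\begin{equation}\label{eq:filter}
 p(L)f=\sum_{\lambda\in\Lambda}p(\lambda)f_\lambda .
\end{equation}
Since each application of $L$ reaches one edge further, $(p(L)h)(w)$ is a known linear combination of the values of $h$ on $N(w,k)$ whenever $\deg p\le k$. We refer to this as \emph{locality}, cf.\ \cite[Sec.~5]{HaVaGr11}.

If $\lambda_j$ is a simple eigenvalue, then it identifies the index $j$, and $f_{\lambda_j}=\beta_ju_j$. For a multiple eigenvalue, recovery has to refer to the component $f_\lambda$, as it does in \cite[Rem.~3.6]{EJK}. The following example shows why.

\begin{example}[Spider graph]\label{ex:spider}
Glue three paths of length $k$ at a common endpoint $c$, and let $v$ be the tip of the first leg. Let $\varphi$ be a unit eigenvector of the principal submatrix of $L$ that belongs to one leg without $c$. It is nonzero at the tip, since the eigenvalue equation would otherwise propagate the zero along the leg. If $a_1+a_2+a_3=0$, then the signal equal to $a_i\varphi$ on the $i$-th leg and to $0$ at $c$ satisfies the eigenvalue equation of $L$. The choices
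\[
 (a_1,a_2,a_3)=\tfrac1{\sqrt{12}}(2,-1,-1)\pm\tfrac12(0,1,-1)
\]
give orthonormal eigenfunctions $u_\pm$ which are nonzero at $v$ and agree on $N(v,k)$. Samples in this neighbourhood distinguish neither $u_+$ from $u_-$, nor $u_+-u_-$ from zero.
\end{example}

\section{Sampling and reconstruction}

We first prove the main theorem \cite[Thm.~3.2]{EJK}. Its proof uses only \eqref{eq:filter} and locality, and it does not depend on the two subsections that follow it.

\subsection{One neighbourhood}

\begin{theorem}\label{thm:main}
Let $v\in V$ and let $f$ be $s$-sparse with $f_\lambda(v)\ne0$ for all $\lambda\in\Lambda$. Then $\Lambda$ and the values of all components on $N(v,s)$ can be computed from the samples of $f$ on $N(v,2s-1)$.

In particular, if the active eigenvalues are simple and $u_j(v)\ne0$ for $j\in S$, then these samples yield the support $S$, the values $\beta_ju_j(w)$ for $w\in N(v,s)$, and the signal $f$.
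\end{theorem}

\begin{proof}
For $\lambda\in\Lambda$, the Lagrange polynomial $\ell_\lambda(x)=\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{x-\mu}{\lambda-\mu}$ has degree at most $s-1$, and \eqref{eq:filter} gives
\begin{equation}\label{eq:key}
 \ell_\lambda(L)\,p(L)f=p(\lambda)f_\lambda\qquad\text{for every polynomial }p.
\end{equation}
By locality, the samples provide $f,Lf,\dots,L^sf$ on $N(v,s-1)$. Hence
\begin{equation}\label{eq:system}
 p(L)f=0\quad\text{on }N(v,s-1),\qquad\deg p\le s,
\end{equation}
is a known linear system for the coefficients of $p$. If $p$ solves it, then the left-hand side of \eqref{eq:key} vanishes at $v$ by locality, so $p(\lambda)=0$ for all $\lambda\in\Lambda$. As $\prod_{\lambda\in\Lambda}(x-\lambda)$ is a solution by \eqref{eq:filter}, it is the unique monic solution of least degree, and its roots give $\Lambda$. Now \eqref{eq:key} with $p=1$ reads $f_\lambda=\ell_\lambda(L)f$, which by locality can be evaluated on $N(v,s)$ from the samples. For simple eigenvalues, $\Lambda$ identifies $S$, and $\beta_j=f_{\lambda_j}(v)/u_j(v)$.
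\end{proof}

\begin{algorithm}[ht]
\caption{Recovery by the first local linear dependence}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Vertex $v$, bound $s$, samples on $N(v,2s-1)$ of a signal $f$ as in Theorem~\ref{thm:main}
\State Find the least $d$ for which a relation $L^df=\sum_{k<d}c_kL^kf$ holds on $N(v,s-1)$
\State Compute the set $\Lambda$ of roots of $x^d-\sum_{k<d}c_kx^k$
\State \textbf{Output:} $\Lambda$ and the values of $\ell_\lambda(L)f$ on $N(v,s)$ for $\lambda\in\Lambda$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational effort]
Of \eqref{eq:system}, the proof uses only the $s$ consequences $(L^kp(L)f)(v)=0$, $0\le k<s$. Written out in the coefficients of $p$, these form the Hankel system of \cite[Alg.~1]{EJK}. The same lines therefore prove that algorithm correct, and nothing is lost in running time. Neither algorithm needs the eigendecomposition of $L$, which enters only when $S$ and the $\beta_j$ are read off.
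\end{remark}

\begin{remark}[Comparison with earlier proofs]
Every step of the first half of the proof in \cite{EJK}, once the cited \cite[Thm.~3.1]{StPl20} is written out, is either dropped or absorbed by the second half. We need no passage to an exponential sum, no Hankel factorisation, no Vandermonde ranks, and no second linear system for the weights. Lagrange interpolation is of course equivalent to the regularity of Vandermonde matrices. The saving is that the components require \eqref{eq:key} with $p=1$ in any case, and inserting a general $p$ costs nothing. Compared with \cite{AlKr14,KrPf24}, we need neither the annihilator of the infinite sequence $((L^kf)(v))_{k\ge0}$ nor the division argument \cite[Lem.~2.3]{AlKr14} by which finitely many equations determine it.
\end{remark}

\subsection{Components vanishing at the centre}

A component with $f_\lambda(v)=0$ contributes nothing to the numbers $(L^kf)(v)$, so Prony's method at $v$ cannot find it. The system \eqref{eq:system} involves a whole ball and works under a weaker hypothesis.

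\begin{proposition}\label{prop:stagger}
The conclusions of Theorem~\ref{thm:main} remain true if, in place of the condition at $v$, the active eigenvalues can be ordered as $\mu_1,\dots,\mu_m$ so that $f_{\mu_i}$ is not identically zero on $N(v,i-1)$. The order need not be known.
\end{proposition}

\begin{proof}
Let $p$ solve \eqref{eq:system}, and assume inductively that $p(\mu_k)=0$ for $k<i$. The polynomial $q(x)=\prod_{k>i}(x-\mu_k)$ has degree at most $s-i$, so
\[
 q(L)p(L)f=q(\mu_i)p(\mu_i)f_{\mu_i}
\]
vanishes on $N(v,i-1)$ by locality. Thus $p(\mu_i)=0$. We conclude as in Theorem~\ref{thm:main}, reading off $\beta_j$ at any vertex of $N(v,s)$ where $u_j$ is nonzero.
\end{proof}

\begin{example}[Path graph]
On a path, all eigenvalues are simple, and no eigenfunction vanishes at two adjacent vertices, because the eigenvalue equation would propagate these zeros. If $f(v)\ne0$, then some component is nonzero at $v$, and we list it first. Proposition~\ref{prop:stagger} shows that Algorithm~\ref{alg:main} recovers every $s$-sparse signal on a path from any vertex with $f(v)\ne0$. This includes the midpoint of a path with an odd number of vertices, where all antisymmetric eigenfunctions vanish.
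\end{example}

If several indices in $S$ share an eigenvalue, then $f_\lambda(v)$ may vanish by cancellation although all $u_j(v)$ are nonzero. The wording of \cite[Thm.~3.2]{EJK} allows this case, but the proof there does not treat it. We show that the local components can still be recovered. By Example~\ref{ex:spider}, one cannot in general ask for $S$, or even for all of $\Lambda$.

\begin{theorem}\label{thm:multiple}
Let $f$ be $s$-sparse with $u_j(v)\ne0$ for $j\in S$, with no assumption on multiplicities. From the samples on $N(v,2s-1)$ one can compute all $\lambda$ for which $f_\lambda$ is not identically zero on $N(v,s)$, together with the values of $f_\lambda$ on that set.
\end{theorem}

\begin{proof}
Identity \eqref{eq:key} with $p=1$ holds for any signal and its own Lagrange polynomials. By locality, it implies:
\begin{itemize}
\item[$(*)$] If a signal with at most $m$ nonzero components vanishes on $N(v,k+m-1)$, then all its components vanish on $N(v,k)$.
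\end{itemize}
Let $a$ and $b$ count the active eigenvalues with $f_\lambda(v)\ne0$ and with $f_\lambda(v)=0$, respectively. Each of the latter belongs to at least two indices in $S$, so $a+2b\le s$.

Compute a monic polynomial $p$ of least degree $d$ such that $p(L)f=0$ on $N(v,2s-1-d)$. For each $d\le s$ this is a known linear system, and \eqref{eq:filter} shows $d\le a+b$. Since $2s-1-d\ge s+b-1$, the signal $p(L)f$, whose components are $p(\lambda)f_\lambda$, vanishes on $N(v,s+b-1)$. By $(*)$ with $m=s$ and $k=0$, we have $p(\lambda)=0$ whenever $f_\lambda(v)\ne0$. Hence $p(L)f$ has at most $b$ nonzero components, and $(*)$ with $m=b$ and $k=s$ shows that $p(\lambda)f_\lambda=0$ on $N(v,s)$ for all $\lambda$.

Let $Z$ be the set of real roots of $p$. We have shown that $f_\lambda$ vanishes on $N(v,s)$ for $\lambda\notin Z$. For $\lambda\in Z$, equation \eqref{eq:filter} therefore gives
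\[
 f_\lambda=\Bigg(\prod_{\mu\in Z\setminus\{\lambda\}}\frac{L-\mu I}{\lambda-\mu}\Bigg)f\qquad\text{on }N(v,s),
\]
and the right-hand side can be evaluated there from the samples because $|Z|\le s$.
\end{proof}

\subsection{Several neighbourhoods}

The second method of Emmrich, Juhnke-Kubitzke, and Kunis \cite[Thm.~3.7]{EJK} is obtained by changing the set on which $p(L)f$ has to vanish. We use their rank hypothesis in the way they do, but need no Vandermonde factor, and the $\lambda_j$ need not be distinct.

\begin{theorem}\label{thm:several}
Let $v_1,\dots,v_t\in V$, let $r_1,\dots,r_t$ be positive integers, and let $f$ be $s$-sparse. Suppose that the matrix
\[
 B=\big(\lambda_j^k\beta_ju_j(v_i)\big)_{(i,k),\,j},\qquad 1\le i\le t,\quad 0\le k<r_i,\quad j\in S,
\]
has full column rank. Then $\Lambda$ and the values of all components on $\bigcup_iN(v_i,r_i)$ can be computed from the samples on $\bigcup_iN(v_i,s-1+r_i)$. If the active eigenvalues are simple, this yields $S$ and $f$.
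\end{theorem}

\begin{proof}
Replace $N(v,s-1)$ in \eqref{eq:system} by $\bigcup_iN(v_i,r_i-1)$. By locality, the system is again known, and each solution satisfies
\[
 0=(L^kp(L)f)(v_i)=\sum_{j\in S}B_{(i,k),j}\,p(\lambda_j),\qquad 1\le i\le t,\quad 0\le k<r_i.
\]
Thus $p$ vanishes on $\Lambda$. We obtain $\Lambda$ as before, and $f_\lambda=\ell_\lambda(L)f$ can be evaluated on each $N(v_i,r_i)$. As no column of $B$ is zero, each $j\in S$ has an $i$ with $u_j(v_i)\ne0$, and $\beta_j=f_{\lambda_j}(v_i)/u_j(v_i)$ if $\lambda_j$ is simple.
\end{proof}

\section{Extension to simplicial complexes}

The proofs above use only that $L$ is a real symmetric matrix whose entry at two distinct non-adjacent vertices is zero. Given a simplicial complex with boundary operators $\partial_k$, form the graph whose vertices are the $k$-faces, two of them being adjacent if they have exactly $k$ elements in common. An off-diagonal entry of $\partial_k^*\partial_k$ can be nonzero only if the two faces share a $(k-1)$-face, and one of $\partial_{k+1}\partial_{k+1}^*$ only if they lie in a common $(k+1)$-face. In both cases they are adjacent. Hence Theorems~\ref{thm:main}, \ref{thm:multiple}, and~\ref{thm:several} and Proposition~\ref{prop:stagger} hold, with the same proofs, for each of these two operators and for their sum. In particular, this gives the recovery of eigenvalues and local components in \cite[Thms.~4.1 and~4.3]{EJK}.

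\end{document}
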